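# Higher connectivity and cohomology of the learning space of ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow keeps the weights of a ReLU network on an intersection of quadrics fixed at initialization, called the invariant set. Nurisso, Leroy, Petri and Vaccarino characterized when this set is connected for networks on directed acyclic graphs (DAGs). We characterize when it is $k$-connected, for every $k$, every DAG and every initialization, and we give a finite combinatorial complex that computes its integral cohomology. For multilayer perceptrons (MLPs) with two hidden layers, and for densely connected networks of any depth, we prove that the cohomology is torsion-free and determine all Betti numbers. Deep MLPs behave differently. Beyond a fixed depth, torsion of any prescribed order occurs at Gaussian initialization with probability tending to one as the width grows.

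## 1 Introduction

At each hidden neuron of a ReLU network, gradient flow conserves the difference between the squared norms of the incoming and outgoing weights (Du et al., 2018). Training therefore takes place in a level set $\mathcal H_G(c)$ that depends only on the architecture $G$ and the initial balances $c$. With one hidden layer this set is a product of quadrics, and Nurisso et al. (2024) computed its Betti numbers. In deeper networks the quadrics share variables. For that case, Theorem 1 of Nurisso et al. (2026) decides whether $\mathcal H_G(c)$ is connected, but gives no information in positive degrees.

This paper extends that theorem to all degrees. It makes four contributions.

- We show that $\mathcal H_G(c)$ is $k$-connected exactly when every cut that must carry flow has at least $k+2$ edges, and we count its components (Theorem 1). The case $k=0$ is the theorem of Nurisso et al. (2026).
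- We express the integral cohomology of $\mathcal H_G(c)$ through chains of sets of neurons, including when $\mathcal H_G(c)$ is singular (Theorem 2).
- We give the Poincaré polynomial for a class containing shallow networks, MLPs with two hidden layers and densely connected networks, and we show that this class has no torsion (Theorem 3).
- We prove that MLPs of one fixed depth have torsion of every order, and that this is typical at large width (Theorem 4).

### 1.1 Related Works

**Invariant sets.** The two papers above are the closest to this one. Leroy et al. (2026) compare different balances and prove that the invariant sets become homeomorphic once configurations with dead neurons are removed. The invariants computed here concern the whole set and depend on the balance.

**Intersections of quadrics.** The passage from coaxial quadrics to coordinate subspace arrangements is standard (Buchstaber and Panov, 2015; López de Medrano, 2023). Proposition 1 and Theorem 1 combine it with Gale's flow theorem. General intersections of this kind can have arbitrary torsion (Bosio and Meersseman, 2006). The difficulty in Theorem 4 is that the architecture prescribes the quadratic forms, leaving only their values free.

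**Quivers and resolutions.** Our deficient sets correspond to destabilizing subobjects of thin quiver representations (King, 1994). Chains of them index the formula of Reineke (2003) and its recent categorification (arXiv:2612.45981). Theorem 2 uses the method of cellular resolutions (Bayer et al., 1998), applied to another ideal of cuts by Postnikov and Shapiro (2004). The scan in Theorem 3 adapts the chains of Anick (1986), and its proof uses the compression operators of extremal set theory.

**Independence complexes.** Skwarski showed that independence complexes of planar graphs realize all finite complexes up to suspension; see Barmak (2013, Theorem 7.3). We need a bounded-width version for Moore spaces. We prove it with variants of the subdivision move of Csorba (2009) and the ladder move studied by Goyal et al. (2019) and Okura (2019).

## 2 Setup and notation

**Networks and invariant sets.** Let $G=(V,E)$ be a DAG with hidden neurons $\tilde V$, each lying on a path from an input to an output. Biases count as edges from an additional input. Let $\tilde B$ be the incidence matrix restricted to the hidden rows, so that $(\tilde Bx)_v$ is the inflow minus the outflow of $x$ at $v$. For $c\in\mathbb R^{\tilde V}$, the invariant set is
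$$\mathcal H_G(c)=\{\theta\in\mathbb R^E:\tilde B\theta^2=c\},$$
where the square is taken entrywise.

**Deficient cuts.** Glue all inputs and outputs into one node $*$. This gives a strongly connected multigraph $\hat G$ on $\hat V=\tilde V\cup\{*\}$. Put $c_*=-\sum_{v\in\tilde V}c_v$ and $c(T)=\sum_{v\in T}c_v$.

**Definition 1.** A set $T\subseteq\hat V$ is *deficient* if $c(T)>0$. The set $\delta(T)$ of edges entering it is then a *deficient cut*. We write $\kappa$ for the least size of a deficient cut, with $\kappa=\infty$ if $c=0$.

Let $K$ be the simplicial complex of sets $S\subseteq E$ that contain no deficient cut. The theorem of Gale (1957) states that
$$S\in K\iff\text{some }x\ge0\text{ satisfies }\tilde Bx=c\text{ and }x|_S=0.\tag{1}$$

**Arrangements.** Cohomology has integer coefficients throughout. Define
$$U=\{\theta\in\mathbb R^E:\{e:\theta_e=0\}\in K\}.$$
For any simplicial complex $K$ on $E$, the real form of Hochster's formula (Buchstaber and Panov, 2015, Chapter 4; Cai, 2014) gives
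$$H^q(U)\cong\bigoplus_{J\subseteq E}\tilde H^{q-1}(K_J).\tag{2}$$
Here $K_J=\{S\in K:S\subseteq J\}$ and $\tilde H^{-1}(\{\emptyset\})=\mathbb Z$.

## 3 Topology of the invariant set

### 3.1 Homotopy type

**Proposition 1.** *For every $c$, the inclusion $\mathcal H_G(c)\subseteq U$ is a homotopy equivalence.*

*Proof.* Let $P=\{x\ge0:\tilde Bx=c\}$. Choose a finite set $Y\subseteq P$ with one point for each support occurring in $P$, and put $m_y(\theta)=\prod_{e\in\operatorname{supp}y}\theta_e^2$. By (1), $\theta\in U$ exactly when some $m_y(\theta)$ is positive. Hence
$$\rho(\theta)=\frac{\sum_{y\in Y}m_y(\theta)\,y}{\sum_{y\in Y}m_y(\theta)}$$
defines a continuous map $U\to P$, and $\rho(\theta)_e=0$ whenever $\theta_e=0$. It follows that
$$\Phi_t(\theta)_e=\operatorname{sgn}(\theta_e)\sqrt{(1-t)\theta_e^2+t\rho(\theta)_e}$$
is continuous on $[0,1]\times U$. The map $\Phi_0$ is the identity, $\Phi_t$ preserves supports for $t<1$, and $\Phi_1(U)\subseteq\mathcal H_G(c)$. Since $P$ is convex, every $\Phi_t$ preserves $\mathcal H_G(c)$. Thus $\Phi_1$ is a homotopy inverse of the inclusion. ∎

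### 3.2 Connectivity

**Theorem 1.** *For every $k\ge0$, the set $\mathcal H_G(c)$ is $k$-connected if and only if $\kappa\ge k+2$. If exactly $\nu$ edges form a deficient cut on their own, then $\mathcal H_G(c)$ has $2^\nu$ components, distinguished by the signs of those weights.*

*Proof.* We may work with $U$, the complement of the subspaces $\{\theta|_{\delta(T)}=0\}$ for deficient $T$. These have codimension at least $\kappa$. By general position, a map of a ball of dimension less than $\kappa$, with boundary in $U$, can be moved off them relative to its boundary. So $U$ is $(\kappa-2)$-connected.

Let $C$ be a deficient cut of size $\kappa$. The sphere
$$\{\theta:\|\theta|_C\|=1,\ \theta_e=1\text{ for }e\notin C\}$$
lies in $U$, because no deficient cut is properly contained in $C$. Normalizing $\theta|_C$ and setting the other coordinates to $1$ retracts $U$ onto this sphere. So $U$ is not $(\kappa-1)$-connected.

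Finally, the $\nu$ hyperplanes in the arrangement leave $2^\nu$ open convex regions. The other subspaces have codimension at least two and disconnect none of them. ∎

To recover the criterion of Nurisso et al. (2026), suppose that $\delta(T)=\{(v,v')\}$ is deficient and $*\in T$. Then $T'=\hat V\setminus T$ has negative total balance, and $(v,v')$ is the only edge leaving it. Every path from $T'$ to an output uses this edge, so by acyclicity $v$ has no other outgoing edge. In their terminology, $v$ is an out-bottleneck and $T'$ is a forward-stable set of its pure ancestors. Conversely, every such set of negative total balance gives a deficient cut of size one. The case $*\notin T$ gives the condition on in-bottlenecks.

**Corollary 1.** *For an MLP whose hidden layers have equal width,*
$$\kappa=\min\big(\{\deg^-v:c_v>0\}\cup\{\deg^+v:c_v<0\}\big),$$
*where $v$ ranges over hidden neurons and $\deg^-,\deg^+$ denote in- and out-degree.*

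*Proof.* Singletons and their complements give the upper bound. A deficient set $T\not\ni *$ contains some $v$ with $c_v>0$. Extend the edges entering $v$ backward along perfect matchings between hidden layers. This gives $\deg^-v$ edge-disjoint paths from $*$ to $v$, each of which meets $\delta(T)$. If $*\in T$, argue symmetrically with a neuron of negative balance outside $T$. ∎

### 3.3 Cohomology

**Definition 2.** A *flag* is a chain $F=(T_1\subsetneq\dots\subsetneq T_r)$ of deficient sets, with $r\ge0$. Put $J(F)=\bigcup_i\delta(T_i)$. The *degree* of $F$ is $|J(F)|-r$.

A flag divides $\hat V$ into the ordered *blocks* $T_1,\,T_2\setminus T_1,\dots,\hat V\setminus T_r$. The set $J(F)$ consists of the edges from a later block to an earlier one. Deleting $T_i$ merges two consecutive blocks, and preserves $J(F)$ exactly when no edge goes from the second to the first.

Let $C_J$ be the free abelian group on the flags with $J(F)=J$, with differential
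$$dF=\sum_{i:\,J(F\setminus T_i)=J}(-1)^i\,(F\setminus T_i).$$

**Theorem 2.** *For every $G$, $c$ and $q$,*
$$H^q(\mathcal H_G(c))\cong\bigoplus_{J\subseteq E}H^q(C_J).$$

*Proof.* See Appendix A.1. ∎

The number of flags is bounded in terms of the number of hidden neurons alone, whatever the input and output dimensions.

### 3.4 Betti numbers

**Definition 3.** The network is *completely layered* if $\tilde V$ splits into layers $V_1,\dots,V_L$ such that:

1. the edges between hidden neurons are exactly the pairs in $V_i\times V_j$ with $i<j$;
2. in each layer, either all or none of the neurons receive an edge from $*$, and either all or none send an edge to $*$;
3. every hidden neuron is adjacent to $*$.

Examples are MLPs with one or two hidden layers, with or without biases, and networks of any depth with all skip connections. We call neurons of the same layer *twins*. Fix a total order $\prec$ on each layer such that $u\prec v$ implies $c_u\ge c_v$.

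A *letter* is a nonempty set inducing a strongly connected subgraph of $\hat G$. It is either a single hidden neuron or contains $*$. A *word* $w=A_1\cdots A_s$ is an ordered partition of $\hat V$ into letters. Its *backward edges*, from a later letter to an earlier one, form the set $J(w)$.

A sequence of disjoint letters is *sorted* if it has no backward edge and its twin letters appear in increasing order. Write $w(g,h]=A_{g+1}\cdots A_h$. A position $g\in\{1,\dots,s\}$ is *open* if $g=s$ or $A_1\cup\dots\cup A_g$ is deficient.

**Definition 4.** Scan $w$ as follows. Put $g_0=0$ and let $g_1$ be the first open position. While $g_i<s$, let $g_{i+1}$ be the first open position $g>g_i$ for which $w(g_{i-1},g]$ is not sorted, and stop if there is none. The word is *critical* if the scan reaches $g_{r+1}=s$ and every factor $w(g_i,g_{i+1}]$ is sorted. In that case put $r(w)=r$.

**Theorem 3.** *If $G$ is completely layered, then $H^*(\mathcal H_G(c))$ is torsion-free for every $c$, and*
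$$\sum_q\operatorname{rank}H^q(\mathcal H_G(c))\,t^q=\sum_{w\text{ critical}}t^{|J(w)|-r(w)}.$$

*Proof.* See Appendix A.2. ∎

**One hidden layer.** Here a critical word consists of some neurons of positive balance in decreasing order, the letter containing $*$, and some neurons of negative balance in decreasing order. The scan stops at every position. With $l_+$ positive and $l_-$ negative balances, the sum is
$$(1+t^{d_{\rm in}-1})^{l_+}(1+t^{d_{\rm out}-1})^{l_-},$$
which is the formula of Nurisso et al. (2024).

**Two hidden layers.** Take two layers of width $n\ge2$, with balance $-1$ on the first and $+1$ on the second. Consider the words $v_1u_1v_2\cdots u_{n-2}v_{n-1}Z$, where $u_i\in V_1$, $v_i\in V_2$ and $Z$ contains the remaining nodes. Each is critical, with scan $1,3,\dots,2n-3,2n-2$. The Betti numbers therefore sum to at least $(n!)^2/2$. For a shallow network with the same $2n$ neurons, the sum is at most $4^n$.

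### 3.5 Torsion

The absence of torsion does not extend to deep MLPs, even if one discards initializations of small probability.

**Theorem 4.** *There is an absolute constant $L_0$ with the following property. Fix $L\ge L_0$ and $m\ge2$. Let $G$ be an MLP with $L$ hidden layers of width $n$. Initialize the weights between hidden layers as independent centered Gaussians of a common positive variance, and the biases, if any, at zero. Let $c$ be the resulting balance. Then*
$$\Pr\big[\mathbb Z/m\text{ is a direct summand of }H^*(\mathcal H_G(c))\big]\longrightarrow1\qquad(n\to\infty).$$

*Proof.* See Appendix A.3. ∎

The proof finds an open condition on the balances of finitely many neurons that forces the summand, regardless of the other balances. A wide random network contains such a group of neurons with high probability.

## 4 Conclusion

Deficient cuts determine the homotopy type of the learning space. Their minimum size gives its exact connectivity, and chains of deficient sets compute its cohomology. For completely layered networks the computation reduces to counting words, whereas deep MLPs carry torsion of every order.

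**Limitations.** We do not optimize $L_0$, and we do not know whether three hidden layers already allow torsion in an MLP. Theorems 2 and 3 describe cohomology groups but not cup products. The results concern the set to which unregularized gradient flow is confined, and make no claim about which points a given loss will reach.

## A Appendix

### A.1 Proof of Theorem 2

We prove a more general statement, which is needed again in A.3. Let $\mathcal L$ be a family of subsets of a finite set, closed under union and intersection, and let $c(T)=\sum_{v\in T}c_v$. Give each $T\in\mathcal L$ a set of *labels* $\lambda(T)$ in a finite set $\Lambda$, nonempty when $c(T)>0$, such that
$$\lambda(T\cup T')\cup\lambda(T\cap T')\subseteq\lambda(T)\cup\lambda(T').$$
Let $K_\lambda$ consist of the sets $S\subseteq\Lambda$ containing no $\lambda(T)$ with $c(T)>0$. For a chain $F$ of members with $c>0$, write $\lambda(F)$ for the union of their labels. Let $C_\lambda$ be spanned by the chains with $\lambda(F)=\Lambda$, in degree $|\Lambda|-|F|$. Its differential is the alternating sum of the deletions that preserve $\lambda(F)$.

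**Lemma 1.** $H^q(C_\lambda)\cong\tilde H^{q-1}(K_\lambda)$.

*Proof.* For $S\notin K_\lambda$, consider the nonempty poset
$$\mathcal P_S=\{T\in\mathcal L:\lambda(T)\subseteq S,\ c(T)>0\}.$$
Let $T_0$ maximize $c$ among the members with labels in $S$. For $T\in\mathcal P_S$,
$$c(T\cup T_0)=c(T)+c(T_0)-c(T\cap T_0)\ge c(T)>0.$$
Thus $T\subseteq T\cup T_0\supseteq T_0$ contracts $\mathcal P_S$.

Form the double complex with basis the pairs $(F,S)$ with $\lambda(F)\subseteq S\subseteq\Lambda$, in total degree $|S|-|F|$. One differential deletes a member of $F$ and the other adds an element to $S$, with the usual signs.

The pairs with $S\notin K_\lambda$ span a subcomplex. It is acyclic, because for each fixed $S$ it is the augmented chain complex of $\mathcal P_S$. In the quotient $F$ must be empty. The quotient is therefore the augmented cochain complex of $K_\lambda$, shifted by one.

The pairs with $\lambda(F)\ne\Lambda$ also span a subcomplex. It is acyclic, because for each fixed $F$ it is the augmented cochain complex of the nonempty simplex $\Lambda\setminus\lambda(F)$. Its quotient is $C_\lambda$. The two quotients thus have the same cohomology. ∎

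Take $\mathcal L=\{T:\delta(T)\subseteq J\}$, $\Lambda=J$ and $\lambda=\delta$. The lemma gives $H^q(C_J)\cong\tilde H^{q-1}(K_J)$. Theorem 2 now follows from Proposition 1 and (2). ∎

### A.2 Proof of Theorem 3

#### A.2.1 From flags to words

In a completely layered network, two disjoint letters are joined by an edge unless they are twins. Twins have the same in- and out-neighbors in $\hat G$.

Every nonempty $X\subseteq\hat V$ has a unique sorted sequence of letters with union $X$. For existence, order the strong components of $\hat G[X]$ topologically, then permute twin letters into increasing order. For uniqueness, the letters must be these components, and the order of each pair is forced by an edge or by $\prec$.

Sorting each block therefore identifies a flag $F$ with a word $w$ and *separators*
$$0=h_0<h_1<\dots<h_{r+1}=s,$$
where $h_1,\dots,h_{r+1}$ are open and every $w(h_i,h_{i+1}]$ is sorted. Moreover $J(F)=J(w)$.

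Fix $J$. All words with $J(w)=J$ have the same letters, namely the strong components of $\hat G-J$. They also agree on the order of every non-twin pair. Hence they differ only by permutations within *runs*, the maximal factors consisting of twin letters. Every such permutation preserves $J$.

In a factor without backward edges, any two twin letters lie in the same run. Indeed, a non-twin letter between them would form a backward edge with one of them.

Let $\operatorname{inv}(w)$ count the inversions of $\prec$ within runs. When $d$ merges two blocks, either their concatenation is sorted and $w$ is unchanged, or sorting it lowers $\operatorname{inv}$. So $\operatorname{inv}$ filters $C_J$, with associated graded complex $\bigoplus_w C_w$. Here $C_w$ is spanned by the separator sequences of $w$, and its differential deletes a separator when the merged factor is sorted.

#### A.2.2 The complex of a word

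**Lemma 2.** *If $w$ is critical, then $H^*(C_w)=\mathbb Z$, in degree $|J|-r(w)$. Otherwise $C_w$ is acyclic.*

*Proof.* Let $D_i$ be spanned by the sequences with $h_j=g_j$ for $j<i$ and $h_i\ge g_i$. Put $D_i=0$ if the scan fails to produce $g_i$. Then $D_1=C_w$. Each $D_i$ is a subcomplex, because the definition of the scan forbids deleting $h_1,\dots,h_{i-1}$.

Suppose $g_i<s$. The basis of $D_i/D_{i+1}$ has two parts: the sequences with $h_i>g_i$, and those with $h_i=g_i$ and $w(g_{i-1},h_{i+1}]$ sorted. The first part spans a subcomplex, and deleting $g_i$ is a bijection from the second part to the first. So the quotient is the cone of an isomorphism and is acyclic.

If the scan stops before $s$, it follows that $C_w$ is acyclic. If $g_{r+1}=s$, the only possible generator of $D_{r+1}$ is $(g_0,\dots,g_{r+1})$. It is present exactly when $w$ is critical. ∎

Consider the pairs $u\prec v$ in a common run such that no member of that run lies between them in the order $\prec$. This set of pairs depends only on $J$. For each pair, put $\chi_{uv}(w)=1$ if $u$ precedes $v$ in $w$, and $\chi_{uv}(w)=0$ otherwise.

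**Lemma 3.** *A critical word with $J(w)=J$ is determined by the numbers $\chi_{uv}(w)$.*

*Proof.* Let $R$ be a run of a critical word, and suppose it is not increasing. Every descent of $R$ is a separator in every basis element of $C_w$, so it is open.

We claim that no ascent of $R$ is open. Suppose there is an open ascent between letters $u\prec u'$, with a descent of $R$ to its right. The case of a descent to its left is symmetric. Let $P$ and $P'$ be sorted factors ending at $u$ and starting at $u'$. Then $P'$ lies within $R$. An edge from $P'$ to a letter of $P$ would give a backward edge from the twin $u$ to that letter, which is impossible. Twins in $PP'$ are in order because $u\prec u'$. Thus $PP'$ is sorted. A separator at this ascent can therefore always be inserted or deleted, making $C_w$ acyclic. This contradicts Lemma 2.

Consequently, the prefix sum of $c$ is positive at the descents of $R$ and nonpositive at its ascents. An interior peak of $R$ thus has positive balance, and an interior valley has negative balance. If a valley $u$ and a peak $v$ were consecutive turning points, then $u\prec v$ would force $c_u\ge c_v$, a contradiction. So $R$ has at most one turning point.

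A peak is then the $\prec$-largest member of $R$, which forces $c>0$ throughout $R$. Likewise a valley forces $c<0$ throughout $R$. For a fixed set $R$, therefore, either all critical arrangements rise and then fall, or all fall and then rise. Either part may be empty.

In the first case, a nonmaximal letter stands before the maximum exactly when it precedes its $\prec$-successor in $R$. So $\chi$ determines the arrangement. The second case is symmetric. ∎

#### A.2.3 Absence of cancellation

For each pair $u\prec v$ as above, define
$$\sigma_{uv}(T)=\begin{cases}(T\setminus\{v\})\cup\{u\}&\text{if }v\in T\text{ and }u\notin T,\\ T&\text{otherwise.}\end{cases}$$
This preserves deficiency, since $c_u\ge c_v$. Applied to all members of a flag, it exchanges $u$ and $v$ if $v$ is in an earlier block than $u$, and does nothing otherwise. The exchange takes place within a run, so it preserves $J$. It preserves adjacency in $\hat G$, so the same deletions are allowed before and after it. Hence $\sigma_{uv}$ is a chain map of $C_J$.

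If $u$ precedes $v$ in $w$, this map fixes every flag with word $w$. Otherwise $v$ lies in an earlier block, because blocks are sorted, and the exchange lowers $\operatorname{inv}$. Thus $\sigma_{uv}$ respects the filtration and acts on $C_w$ as the scalar $\chi_{uv}(w)$.

By Lemma 2, the first page of the spectral sequence of the filtration is free on the critical words. Its differentials commute with all $\sigma_{uv}$. So a first nonzero differential could only connect two distinct critical words with the same numbers $\chi_{uv}$, and Lemma 3 excludes this. The spectral sequence degenerates. Hence $H^*(C_J)$ is free, with one generator of degree $|J|-r(w)$ for each critical word. Summing over $J$ in Theorem 2 completes the proof. ∎

### A.3 Proof of Theorem 4

Write $\operatorname{Ind}(\Gamma)$ for the complex of independent sets of a graph $\Gamma$. Let $\mathbb S_W$ be the diagonal grid strip whose vertices are the integer points $(i,j)$ with $1\le i\le W$, $j\ge1$ and $i+j$ even, and whose edges join $(i,j)$ to $(i+1,j\pm1)$. We first find torsion in a strip of fixed width and then transfer it to an MLP.

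#### A.3.1 Torsion in a strip

**Lemma 4.** *Each of the following moves preserves the reduced homology of the independence complex, up to a shift of degree.*

**(A)** *Let $A,B$ be disjoint vertex sets with all edges between them present. Delete these edges, add a new path $x,y,z$, and join $x$ to all of $A$ and $z$ to all of $B$.*

**(B)** *Let $aa'$ be an edge and $x_0x_1x_2x_3$ a path disjoint from it. Delete $aa'$, $x_0x_1$ and $x_2x_3$, and add two 4-cycles. Join the vertices of the first, in cyclic order, to $a,x_0,a',x_1$, and those of the second to $a,x_2,a',x_3$.*

*Proof.* Let $X$ be the old independence complex. For a set $I$ of old vertices that is independent in the new graph, let $Y_I$ be the independence complex of the new vertices with no neighbor in $I$. It suffices to check two properties:

- $Y_I$ is contractible when $I\notin X$;
- the inclusion $Y_I\subseteq Y_\emptyset$ is a homotopy equivalence when $I\in X$, and $Y_\emptyset$ has the homotopy type of a sphere.

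Indeed, filtering by $|I|$ then shows that $\{I\cup I':I\in X,\ I'\in Y_I\}$ has the homology of both the new independence complex and the join $X*Y_\emptyset$.

In (A), $Y_\emptyset$ is the disjoint union of the segment $xz$ and the point $y$. The segment disappears entirely exactly when $I$ meets both $A$ and $B$, that is, when $I\notin X$.

In (B), $Y_\emptyset$ is a join of two factors, each consisting of two disjoint segments. A segment disappears entirely when $I$ contains its associated pair. These pairs are $\{a,a'\}$ and $\{x_0,x_1\}$ in the first factor, and $\{a,a'\}$ and $\{x_2,x_3\}$ in the second. If $I\in X$, no segment disappears. If $I\notin X$, it contains one of these pairs. It cannot contain both pairs of $x$'s, since $x_1x_2$ remains an edge. So some factor loses exactly one segment and is contractible. ∎

**Lemma 5.** *There is a constant $W$ such that, for every $m\ge2$, some finite subgraph $\Gamma\subset\mathbb S_W$ has $\tilde H^*(\operatorname{Ind}\Gamma)\cong\mathbb Z/m$.*

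*Proof.* Take vertices $a_i$ for $i\in\mathbb Z/4$, vertices $b_i$ for $i\in\mathbb Z/4m$, and a vertex $o$. The triangles
$$ob_ib_{i+1},\qquad b_ib_{i+1}a_{i+1},\qquad b_ia_ia_{i+1}$$
form a disc attached to a circle by a map of degree $m$. This complex has reduced homology $\mathbb Z/m$, and every clique of its 1-skeleton is a face. It is therefore the independence complex of the complementary graph. We transform that graph using Lemma 4.

*Bounded slices.* List the vertices as $v_1,v_2,\ldots$ in the order $a_0,\dots,a_3,o,b_0,b_1,\ldots$. The vertices $v_1,\dots,v_i$ have at most eight distinct neighborhoods among the later vertices. Indeed, all except the four $a$'s, $o$, $b_0$ and $v_i$ are adjacent to every later vertex.

For $i=1,2,\ldots$ in turn, group $v_1,\dots,v_i$ and the vertices added so far by their neighborhood $B$ in $\{v_{i+1},v_{i+2},\dots\}$. Apply (A) to each group with $B\ne\emptyset$. The new vertex $z$ inherits $B$, so there are at most eight moves per stage. Let slice $i$ consist of $v_i$ and the vertices added at stage $i$. In the final graph, each slice has at most 25 vertices, and edges join only equal or consecutive slices.

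*Bounded degree.* While some vertex $v$ has degree at least four, apply (A) to $\{v\}$ and two of its neighbors, placing the new vertices in the slice of $v$. This lowers the degree of $v$, preserves the other degrees, and adds vertices of degree at most three. The slices remain bounded independently of $m$.

*Planarity.* Place the slices on consecutive horizontal lines. Draw the edges as polygonal arcs in the bands between these lines, with transversal double crossings. A finite list of band drawings suffices for all $m$. Move (A) on a single edge subdivides it into four. After such subdivisions, each crossing is between an isolated piece $aa'$ of one edge and a path $x_0x_1x_2x_3$ on the other, all six vertices having degree two. Move (B) removes the crossing inside a small disc and keeps all degrees at most three.

*The grid.* The plane drawing has bounded horizontal extent and is assembled from finitely many band types. Its angles, segment lengths and distances between disjoint segments are thus bounded below independently of $m$. A diagonal grid of sufficiently small fixed mesh therefore contains a subdivision of it, with room for two detours on each edge. A detour around a grid square adds two to the length, so we can make every edge a path of length $1$ modulo $3$. This subdivision arises by repeated use of (A), and it lies in a strip of width independent of $m$.

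Its independence complex has reduced homology $\mathbb Z/m$ in a single degree. The universal coefficient theorem gives the claim. ∎

#### A.3.2 Realizing a strip in an MLP

**Proposition 2.** *Let $\Gamma\subset\mathbb S_W$ be finite and put $\ell=11(W+1)$. There are a finite set $Q$ of neurons, distributed over $3\ell+1$ consecutive layers, and a nonempty open cone $\Omega\subset\mathbb R^Q$ with the following property. Suppose the hidden layers of an MLP $G$ contain a copy of $Q$, each layer has a neuron outside it, and $c|_Q\in\Omega$. Then $\tilde H^*(\operatorname{Ind}\Gamma)$ is a direct summand of $H^*(\mathcal H_G(c))$, up to a shift of degree.*

*Proof.* **Step 1: an ordered set of neurons.** Choose $N$ larger than $3j+2$ for every vertex $(i,j)$ of $\Gamma$, and number the layers $0,\dots,3\ell$. For $0\le x\le\ell$ and $1\le y\le N$ with $x+y$ odd, put a *main neuron* $(x,y)$ in layer $3x$.

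For $1\le x\le\ell$, columns $x-1$ and $x$ together have one main neuron at each height. List them by height and insert four new neurons between consecutive ones. When passing from column $x-1$ to column $x$, use the layers
$$3x-2,\quad 3x-1,\quad 3x-2,\quad 3x-1,$$
and reverse this sequence when passing back. Call the resulting chain $Q_x$. These chains generate a partial order on $Q=\bigcup_xQ_x$, whose maximal elements are the main neurons of height $N$. Every edge of $G$ inside $Q$ has both ends in one chain.

Consecutive neurons of a chain lie in adjacent layers, so they are joined by an edge of $G$. Call this edge a *link*, and call it *upward* or *downward* according to its direction in the order. Both kinds occur among the five links between consecutive main neurons.

**Step 2: a summand.** Let $J$ consist of all edges entering $Q$ and all edges inside $Q$ directed downward. An *ideal* is a downward closed subset of $Q$. Let $\Lambda$ consist of the downward links and the maximal elements of $Q$. For an ideal $T$, let $\lambda(T)$ consist of the downward links entering $T$ and the maximal elements lying in $T$.

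We claim that a flag $F$ has $J(F)=J$ if and only if its members are ideals and $\lambda(F)=\Lambda$. Note that $\hat V\setminus Q$ is strongly connected and has edges to and from every neuron of $Q$.

Suppose $J(F)=J$. A member of $F$ meeting $\hat V\setminus Q$ would contain all of it, and then all of $\hat V$, which is not deficient. So all members lie in $Q$. Going up a chain, the block index cannot decrease across an upward link and must increase across a downward link. Thus the members are ideals, and every downward link enters one of them. Since the edges entering $Q$ belong to $J(F)$, the largest member is $Q$. Hence $\lambda(F)=\Lambda$.

Conversely, suppose the members are ideals and $\lambda(F)=\Lambda$. Then $J(F)\subseteq J$ and the largest member is $Q$. Let $v\to u$ be a downward edge inside $Q$. The chain from $u$ up to $v$ ends in an earlier layer, so it contains a downward link. A member entered by that link contains $u$ but not $v$. This proves the claim.

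Thus $C_J$ equals $C_\lambda$ up to a shift. By Lemma 1 and Theorem 2, it suffices to choose $c|_Q$ so that $K_\lambda\cong\operatorname{Ind}\Gamma$.

**Step 3: ideals as paths.** Consider the *nodes* $(x,y)$ with $0\le x\le\ell$, $0\le y\le N+1$ and $x+y$ even. Represent an initial segment of $Q_x$ containing $g$ main neurons by an *arc* from column $x-1$ to column $x$, joining the nodes at heights $g$ and $g+1$. For $1\le g<N$ there are five parallel arcs, which we identify with the five links at which the segment can end. The arcs with $g=0$ are the *bottom arcs*.

Initial segments of neighboring chains agree on their common column exactly when their arcs share a node. So ideals correspond bijectively to paths of arcs from column $0$ to column $\ell$.

Give the arcs any weights that vanish on the bottom arcs. The weight of the path of $T$ then has the form $\sum_{v\in T}c_v$, by telescoping along each chain. We may therefore specify balances through arc weights.

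**Step 4: one path for each edge of $\Gamma$.** For a vertex $u=(i,j)$ of $\Gamma$, put $p_u=(11i,3j)$. Its *platform* is the zigzag between heights $3j-1$ and $3j$ over $|x-11i|\le4$. Choose a downward link $s_u$ among the arcs from $p_u-(1,1)$ to $p_u$. Also fix an upward link in every family of five parallel arcs.

Let $e=uv$ be an edge of $\Gamma$ with $u$ on the left. Define a path $\gamma_e$ as follows. It starts at $p_u-(1,1)$, follows the platform of $u$ to its right end, takes three diagonal steps to the platform of $v$, and follows that platform to $p_v+(1,-1)$. It uses $s_u$ and $s_v$, and otherwise the fixed upward links. Mark the middle one of the three diagonal arcs.

Define an arc weight $\omega_e$ to be:

- $+1$ on the marked arc;
- $-1$ on an arc outside $\gamma_e$ that ends at an interior node of $\gamma_e$ left of the marked arc;
- $-1$ on an arc outside $\gamma_e$ that starts at an interior node of $\gamma_e$ right of the marked arc;
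- $0$ otherwise.

The two ends of the marked arc count as lying to its left and right. This weight vanishes on bottom arcs, and $|\omega_e(T)|\le\ell$ for every ideal $T$. A path of positive weight uses the marked arc and no negative arc. Tracing it in both directions from the marked arc gives
$$\omega_e(T)>0\iff\text{the path of }T\text{ contains }\gamma_e,\tag{3}$$
and in that case $\omega_e(T)=1$.

Extend $\gamma_e$ to a full path by descending diagonally away from both ends. Use the fixed upward links, and follow the bottom arcs once they are reached. The resulting ideal $T_e$ has $\lambda(T_e)=\{s_u,s_v\}$.

List the edges of $\Gamma$ as $e_1,e_2,\ldots$ in nondecreasing order of their lower row. We claim that
$$\omega_f(T_e)=0\quad\text{whenever }f\text{ comes after }e.\tag{4}$$
Let $e$ join rows $j$ and $j+1$, so that $\gamma_f$ lies at height at least $3j-1$. Consider the extension next to $p_u$; the other is symmetric. At horizontal distance $2$, $3$ or $4$ from $p_u$, it lies strictly below the platform of $u$ and above any lower platform in that column. At greater distance its height is at most $3j-2$. So the extensions add no node of $\gamma_f$.

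The paths $\gamma_e$ and $\gamma_f$ are disjoint unless $e$ and $f$ share a vertex. In that case they meet in an initial or final piece of $\gamma_f$ inside one platform. Leaving after an initial piece, or joining before a final piece, uses no arc on which $\omega_f$ is nonzero. This proves (4).

**Step 5: the balances.** Call the labels other than the $s_u$ *auxiliary*, and let $\alpha(T)$ count those in $\lambda(T)$. Each auxiliary label is the only label of some ideal. For a link, descend from both ends of its arc as in Step 4. For a maximal element $(x,N)$, descend from the node $(x,N+1)$.

For a large constant $M$, define
$$c(T)=\sum_{t\ge1}(\ell+2)^t\,\omega_{e_t}(T)+M\alpha(T)-\frac{|T|}{2|Q|}.$$
By Step 3, this comes from a vector in $\mathbb R^Q$. It has three properties.

1. Every ideal with an auxiliary label has $c(T)>0$, provided $M$ is large enough.
2. Every $T_{e_t}$ has $c(T_{e_t})>0$. Indeed, by (4),
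$$c(T_{e_t})\ge(\ell+2)^t-\ell\sum_{1\le t'<t}(\ell+2)^{t'}-\tfrac12\ge\frac{(\ell+2)^t}{\ell+1}-\tfrac12>0.$$
3. Every nonempty ideal with no auxiliary label, whose path contains no $\gamma_e$, has $c(T)<0$ by (3).

So the minimal nonfaces of $K_\lambda$ are exactly the auxiliary singletons and the pairs $\{s_u,s_v\}$ with $uv$ an edge of $\Gamma$. That is, $K_\lambda\cong\operatorname{Ind}\Gamma$. The three properties are finitely many strict homogeneous linear inequalities in $c|_Q$, and they define the required cone $\Omega$. ∎

#### A.3.3 Random initialization

Take $W$ from Lemma 5, and put $\ell=11(W+1)$ and $L_0=3\ell+3$. Given $m$, let $\Gamma$ be as in Lemma 5, and let $Q$ and $\Omega$ be as in Proposition 2. Since $\Omega$ is a cone, we may assume that the Gaussian weights have variance one.

Fix an integer $R$. For large $n$, choose $R$ disjoint copies of $Q$ in hidden layers $2,\dots,3\ell+2$, leaving a spare neuron in each layer. The balance of each chosen neuron is a difference of two independent $\chi^2_n$ variables. Only a bounded number of edges join two chosen neurons, and the balances become independent when these edges are omitted. By the central limit theorem, the variables $c_v/(2\sqrt n)$ converge jointly to independent standard Gaussians.

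The open cone $\Omega$ has standard Gaussian measure $\eta>0$. The portmanteau theorem gives
$$\liminf_{n\to\infty}\Pr[\text{some copy has its balances in }\Omega]\ge1-(1-\eta)^R.$$
On this event, Proposition 2 provides a summand $\mathbb Z/m$. Letting $R\to\infty$ proves Theorem 4. ∎
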